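# Stochastic comparison of panel CUSUM tests for changes in variance: a paired Anderson inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Xu, Shi and Li (2026) compare two CUSUM tests for a variance change in panel data by two criteria: the signal-to-noise ratio, and the probability that one statistic exceeds the other on the same data. This paper asks whether these criteria measure power. We derive the joint limit of the two statistics and show that the second criterion does. Outside a degenerate case, a statistic is the larger one with limiting probability above 1/2 exactly when its test has greater limiting power at every level. The proof rests on a paired version of Anderson's inequality for correlated Brownian bridges. This inequality holds for every monotone functional of the absolute CUSUM path, but fails for general norms. The signal-to-noise ratio, in contrast, can rank the tests in the wrong order. We also determine which test wins under small and sparse changes.

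**Keywords:** Brownian bridge; Change-point; Local power; Reflection coupling; Stochastic precedence.

## 1 Introduction

A panel change-point test must combine the evidence of many series, and different combinations often have the same null limit. For a change in variance, Li et al. (2015) normalize the CUSUM of each panel and then add. Yang et al. (2026) add first and normalize afterwards. Both statistics, denoted by $T_V$ and $T_U$ respectively, converge under the null hypothesis to the supremum of an absolute Brownian bridge.

Yang et al. (2026) call $T_U$ more powerful than $T_V$ when $P(T_U>T_V)>1/2$, and they also compare the ratios of mean to standard deviation. The first criterion has a direct meaning: $T_U$ usually gives the smaller $p$-value. However, it depends on the joint law of the statistics, whereas power depends only on their marginal laws. A stochastically larger variable can be the smaller one most of the time. So does the test that usually gives the smaller $p$-value have the greater power?

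We show that it does, whatever the correlation between the two CUSUM processes. The main tool is a paired Anderson inequality (Theorem 3.1). For the supremum norm we add a formula for the probability of winning, which also covers gradual and repeated monotone changes (Theorem 3.2). A joint limit theorem transfers these results to $T_U$ and $T_V$ (Theorems 3.3 and 3.4). Finally, we show that the inequality is false for general norms and that the signal-to-noise criterion is unreliable (Theorems 3.5 and 3.6).

Several lines of work are close to ours. Anderson (1955) proved that any norm of a symmetric Gaussian vector increases stochastically as the vector is shifted along a ray. Aston and Kirch (2018) rank projection CUSUM tests by their standardized drifts. Both results concern marginal laws. The relation $P(X\geq Y)\geq1/2$ is known as stochastic precedence. It follows from stochastic order under independence (Arcones et al. 2002) or a symmetric copula, but not in general (De Santis et al. 2015). Theorem 3.1 is a path version of the joint stochastic order of Shanthikumar and Yao (1991). Its proof uses the classical resampling of excursion signs, which also underlies the cluster arguments of Sheffield (2005) and Lupu (2016). To our knowledge, the paired inequality and its failure for general norms are new.

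Section 2 describes the tests and the criteria, and Section 3 states the results. Section 4 applies them to three designs, Section 5 concludes, and Appendix A gives the proofs.

## 2 Panel Variance Change-Point Models and Test Comparison

### 2.1 The pooled and panel-wise tests

Consider the model
$$X_{i,t}=\mu_i+(\sigma_i+\delta_iI(t>t^*))e_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T,$$
and let $\Delta_i=(\sigma_i+\delta_i)^2-\sigma_i^2$. The number $N$ and all parameters may depend on $T$. Put $\hat e_{i,t}=X_{i,t}-\overline X_i$ and $w_{i,t}=\hat e_{i,t}^2-T^{-1}\sum_u\hat e_{i,u}^2$. The CUSUM process and the long-run variance estimator of panel $i$ are
$$C_i(k/T)=\frac1{\sqrt T}\sum_{t\le k}w_{i,t},\qquad \hat v_i=\frac1T\sum_{|t-u|\le h_T}w_{i,t}w_{i,u},$$
where $C_i$ is interpolated linearly on $[0,1]$. With $\|\cdot\|$ the supremum norm, the statistics are $T_U=\|Z_U\|$ and $T_V=\|Z_V\|$, where
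$$Z_U=-\frac{\sum_iC_i}{(\sum_i\hat v_i)^{1/2}},\qquad Z_V=-\frac1{\sqrt N}\sum_i\frac{C_i}{\hat v_i^{1/2}}.$$
They may be defined arbitrarily if some $\hat v_i\le0$, an event whose probability will tend to zero.

### 2.2 Criteria of comparison

The first two definitions are those of Yang et al. (2026).

*Definition 2.1 (Signal-to-noise ratio).* $\operatorname{SNR}(S)=ES/\sqrt{\operatorname{Var}S}$.

*Definition 2.2 (Stochastic comparison).* $S_1$ wins against $S_2$ if $P(S_1>S_2)>1/2$.

*Definition 2.3 (Power).* If $S_1$ and $S_2$ have the same null law, $S_1$ is more powerful at every level if $P(S_1>c)>P(S_2>c)$ for all $c>0$.

### 2.3 The limit model

Let $g_\tau(x)=\min(x,\tau)-x\tau$. Let $B_1,B_2$ be jointly Gaussian standard Brownian bridges with
$$\operatorname{Cov}(B_1(x),B_2(y))=\rho\, g_y(x),\qquad -1<\rho\le1.$$
For a finite signed measure $\nu$ on $(0,1)$, put $f_\nu=\int g_y\,\nu(dy)$. This is the CUSUM drift of a level whose increments are given by $\nu$. We study
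$$Z_j=B_j+f_{\nu_j},\qquad M_j=\|Z_j\|,\qquad j=1,2. \tag{1}$$
A single change at $\tau\in(0,1)$ corresponds to
$$Z_1=B_1+ag_\tau,\qquad Z_2=B_2+bg_\tau. \tag{2}$$
Write $Y_\pm=(Z_1\pm Z_2)/2$, $\nu_\pm=(\nu_1\pm\nu_2)/2$ and $\lambda_\pm=(1\pm\rho)/2$. Then $Y_\pm=\sqrt{\lambda_\pm}\,W_\pm+f_{\nu_\pm}$, where $W_+$ and $W_-$ are independent standard bridges.

## 3 Model Assumptions and Theoretical Results

Put $s_i^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(e_{i,0}^2,e_{i,l}^2)$, $\omega_i=\sigma_i^2s_i$ and $H=2h_T+1$. We assume the following as $T\to\infty$.

- **(A1)** The sequences $\{e_{i,t}\}_t$ are independent across $i$. Each is strictly stationary with mean 0 and variance 1. For every $p$, $\sup_iE|e_{i,0}|^p<\infty$, and the $\alpha$-mixing coefficients satisfy $\sup_i\alpha_i(n)=O(n^{-p})$.
- **(A2)** The numbers $\sigma_i$, $\sigma_i+\delta_i$ and $s_i$ are uniformly bounded away from 0 and $\infty$. Also $\tau_T=t^*/T\to\tau\in(0,1)$ and $\sum_i\omega_i/(N\sum_i\omega_i^2)^{1/2}\to\rho$.
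- **(A3)** $N\to\infty$, $N=o(T)$, $NH=O(T)$ and $H^2=O(T)$. Either $h_T\to\infty$ or the errors are serially independent.
- **(A4)** $H\sum_i\Delta_i^2=o(N)$.

**Remark 3.1.** Condition (A1) is stronger than the moment and mixing conditions of Yang et al. (2026). The growth conditions in (A3) are weaker than theirs, which imply $NH^2=o(T)$. Condition (A4) allows dense small changes as well as $o(N/H)$ changes of fixed size.

We first treat the limit model. The following is the paired Anderson inequality.

**Theorem 3.1.** *In model (2), let $|a|\ge|b|$. Let $\Lambda(y_1,y_2)$ be a bounded Borel functional of two nonnegative paths, nondecreasing in $y_1$ and nonincreasing in $y_2$ for the pointwise order. Then*
$$E\Lambda(|Z_1|,|Z_2|)\ge E\Lambda(|Z_2|,|Z_1|).$$
*In particular, for every nondecreasing Borel functional $F$,*
$$P\{F(|Z_1|)>F(|Z_2|)\}\ge P\{F(|Z_1|)<F(|Z_2|)\}.$$

This covers weighted, trimmed, integral and exponential-average CUSUM statistics. It also covers maxima over a grid. Hence it holds exactly, for every $T$, for projection CUSUM tests of a mean change in serially independent Gaussian data with known covariance.

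For the supremum norm the inequality is strict and extends beyond a single change.

**Theorem 3.2.** *In model (1), let $\nu_+$ and $\nu_-$ be nonnegative and nonzero. Almost surely, $M_1\ne M_2$, the function $|Y_+|+|Y_-|$ has a unique maximizer $\hat x$, and $Y_\pm(\hat x)\neq0$. Let $I_\pm$ be the largest open interval around $\hat x$ on which $Y_\pm\ne0$, and put*
$$\kappa_\pm=\tanh\Big(\frac1{\lambda_\pm}\int_{I_\pm}|Y_\pm|\,d\nu_\pm\Big),$$
*with $\kappa_-=1$ if $\rho=1$. Then*
$$P\big(M_1>M_2\ \big|\ |Y_+|,|Y_-|\big)=\frac{1+\kappa_+\kappa_-}{2}. \tag{3}$$
*Moreover, $P(M_1>M_2)>1/2$, and $M_1$ is more powerful than $M_2$ at every level.*

**Remark 3.2.** In model (2), the hypothesis is $a>|b|$. Since $\max(M_1,M_2)=\|\,|Y_+|+|Y_-|\,\|$, formula (3) shows that $M_1$ remains the favourite conditionally on the smaller of the two $p$-values.

Next we return to the panel model. Put $v_i=E\hat v_i$ and
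$$a_U=\frac{\sqrt T\sum_i\Delta_i}{(\sum_iv_i)^{1/2}},\qquad a_V=\sqrt{\frac TN}\sum_i\frac{\Delta_i}{\sqrt{v_i}}.$$

**Lemma 3.1.** *Under (A1)–(A3), uniformly in $i$,*
$$v_i=(1+o(1))\Big[s_i^2\big\{\tau\sigma_i^4+(1-\tau)(\sigma_i+\delta_i)^4\big\}+H\tau(1-\tau)\Delta_i^2\Big].$$

**Theorem 3.3.** *Under (A1)–(A4), whether or not $a_U$ and $a_V$ are bounded,*
$$(Z_U-a_Ug_{\tau_T},\ Z_V-a_Vg_{\tau_T})\xrightarrow{d}(B_1,B_2)\quad\text{in }C[0,1]^2.$$

Theorems 3.2 and 3.3 together answer our question.

**Theorem 3.4.** *Let (A1)–(A4) hold, and let $a_U\to a$ and $a_V\to b$ in $[-\infty,\infty]$, with at least one limit finite. Exclude the case in which $\rho=1$ and $|a|=|b|$. Then the following are equivalent:*

1. $\lim P(T_U>T_V)>1/2$;
2. $\lim P(T_U>c)>\lim P(T_V>c)$ *for some* $c>0$;
3. $\lim P(T_U>c)>\lim P(T_V>c)$ *for all* $c>0$;
4. $|a|>|b|$.

*The same holds with the roles of the two tests exchanged.*

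Last, we give two negative results. The first shows that the convexity behind Anderson's inequality is not enough for a paired comparison.

**Theorem 3.5.** *For every $\tau\in(0,1)$ there are a norm $F$ on $C[0,1]$ equivalent to $\|\cdot\|$, a correlation $\rho\in(0,1)$ and numbers $a>b>0$ such that, in model (2),*
$$P\{F(Z_1)\ge F(Z_2)\}<1/2.$$

By Anderson's inequality, $F(Z_1)$ is nevertheless stochastically at least as large as $F(Z_2)$.

**Theorem 3.6.** *Let $B$ be a standard bridge. There is a nonempty open set of locations $\tau$ for which $a\mapsto\operatorname{SNR}(\|B+ag_\tau\|)$ is strictly decreasing on some interval $[0,a_0]$ with $a_0>0$.*

**Remark 3.3.** For such $\tau$ and $0\le b<a\le a_0$, the statistic $M_1$ wins and is more powerful at every level, yet has the smaller SNR. Section 4.1 shows that every pair $(a,b)$ arises from $T_U$ and $T_V$. The null limit has SNR 3.337. This exceeds the value 3.113 that Yang et al. (2026) obtain by simulation for $T_V$ under their alternative.

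## 4 Examples

### 4.1 Small changes

Suppose that $\Delta_i\ge0$, not all zero, and that $H\max_i\Delta_i^2\to0$. Lemma 3.1 gives $v_i\sim\omega_i^2$, so
$$\frac{a_U}{a_V}\sim\frac{\sum_i\Delta_i\big/\sum_i(\Delta_i/\omega_i)}{(N^{-1}\sum_i\omega_i^2)^{1/2}}.$$
Pooling is therefore favoured when the $\Delta$-weighted harmonic mean of the noise levels exceeds their root mean square. Sparsity by itself plays no role. If $\Delta_i$ is proportional to $\omega_i$, the ratio tends to $\rho$, and $T_V$ is favoured whenever $\rho<1$.

Now take two equal groups of panels with noise levels $\omega'\ne\omega''$, and changes $c'/\sqrt{NT}$ and $c''/\sqrt{NT}$ of either sign. Then $a$ is a fixed positive multiple of $c'+c''$, and $b=(c'/\omega'+c''/\omega'')/2$. Thus every $(a,b)\in\mathbb R^2$ occurs.

### 4.2 Sparse changes with a growing bandwidth

Let a fixed number of panels undergo fixed changes, $m_+$ upwards and $m_-$ downwards. Suppose that $H\to\infty$, $H=o(N)$ and $T/(NH)\to\vartheta\in(0,\infty)$. For a changed panel, Lemma 3.1 gives $v_i\sim H\tau(1-\tau)\Delta_i^2$. This is the variance inflation known from a single series (Vogelsang 1999). Hence
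$$b=(m_+-m_-)\sqrt{\vartheta/\{\tau(1-\tau)\}},$$
while $|a|=\infty$ if $\sum_i\Delta_i\ne0$.

Thus $T_V$ only counts the signs of the changes. If $m_+=m_-$, its limiting power equals its level, however large the changes are. This agrees with design "Sparse (a)" of Yang et al. (2026), which has five increases and five decreases. Their Table 2 reports powers between 0.036 and 0.074 for $T_V$, and of at least 0.969 for $T_U$.

### 4.3 Sparse changes without lags

Take i.i.d. standard normal errors, $\sigma_i=1$, $h_T=0$ and $\tau=1/2$, as in Figure 1 of Yang et al. (2026). Let the variance change to a fixed $r\ne1$ in $m$ panels, where $1\le m=o(N)$. In those panels,
$$v_i\to v=2+(r-1)(5r+3)/4.$$
Both $|a_U|$ and $|a_V|$ diverge, and Theorem 3.3 gives $T_U/T_V\to\sqrt{v/2}$ in probability. So $P(T_U>T_V)\to1$ if $r>1$, in line with their simulation. If $r<1$, then $P(T_U>T_V)\to0$.

## 5 Conclusion and Discussion

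For the two panel CUSUM tests, the stochastic comparison of Yang et al. (2026) agrees with the ordering by limiting power, while the signal-to-noise ratio need not. The agreement comes from a reflection property of Brownian paths and does not extend to arbitrary norms.

Two questions remain open. We do not know whether the supremum norm satisfies the paired inequality for non-monotone changes, such as epidemic alternatives. We have also not treated the case $\rho=1$, $a=b$, where the comparison depends on higher-order terms.

## Appendix A: Proofs

We use the reflection principle in the following form. If a coordinate of a Brownian bridge ending at the origin vanishes at a stopping time, then changing its sign from that time on preserves the law. Here the coordinates are independent. The principle follows from the strong Markov property.

### A.1 Proof of Theorem 3.1

Changing both signs if necessary, assume $a\ge|b|$. Then $Y_+(\tau)$ and $Y_-(\tau)$ are independent normal variables with nonnegative means. The second is degenerate if $\rho=1$.

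Let $P_{u,v}$ be the law of $(Y_+,Y_-)$ given that its value at $\tau$ is $(u,v)$. The drifts are multiples of $g_\tau$, which is linear on each side of $\tau$. So under $P_{u,v}$, the paths running left and right from $\tau$ are independent bridges from $(u,v)$ to the origin. Their coordinates are independent, with variance rates $\lambda_+$ and $\lambda_-$.

Put
$$\Psi=\Lambda(|Z_1|,|Z_2|)-\Lambda(|Z_2|,|Z_1|),\qquad\psi(u,v)=E_{u,v}\Psi.$$
Negating either $Y_+$ or $Y_-$ exchanges $|Z_1|$ and $|Z_2|$. Hence $\psi$ is odd in each argument.

Fix $u,v>0$. Let $J$ be the largest interval around $\tau$ on which both $Y_+$ and $Y_-$ are positive. Define a new path $\tilde Y$ as follows.

- On $J$, set $\tilde Y=(-Y_+,Y_-)$.
- Beyond an endpoint $\zeta$ of $J$, set $\tilde Y=(Y_+,Y_-)$ if $Y_+(\zeta)=0$, and $\tilde Y=(-Y_+,-Y_-)$ otherwise.

On each side, $\tilde Y$ is obtained from $(-Y_+,Y_-)$ by reflecting beyond $\zeta$ a coordinate that vanishes at $\zeta$. So $\tilde Y$ has law $P_{-u,v}$.

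Let $\tilde Z_1,\tilde Z_2$ be the sum and difference of its coordinates. On $J$,
$$|\tilde Z_1|=|Z_2|\le|Z_1|,\qquad|\tilde Z_2|=|Z_1|\ge|Z_2|.$$
Outside $J$, $|\tilde Z_j|=|Z_j|$. The monotonicity of $\Lambda$ gives $\Psi(\tilde Y)\le\Psi(Y)$. Therefore $-\psi(u,v)\le\psi(u,v)$, that is, $\psi(u,v)\ge0$.

For $A\subset(0,\infty)$, put $\pi_\pm(A)=P(Y_\pm(\tau)\in A)-P(-Y_\pm(\tau)\in A)$. These measures are nonnegative because the means are nonnegative. By oddness,
$$E\Psi=\int_{(0,\infty)^2}\psi(u,v)\,\pi_+(du)\,\pi_-(dv)\ge0.$$
The last assertion follows with $\Lambda(y_1,y_2)=I\{F(y_1)>F(y_2)\}$. ∎

### A.2 Proof of Theorem 3.2

**Lemma A.1.** *Let $Y=\sqrt\lambda\,W+f_\nu$, where $W$ is a standard bridge and $\lambda>0$. Fix $r\in(0,1)$, and let $I$ be the largest open interval around $r$ on which $Y\neq0$. Then*
$$E\big[\operatorname{sgn}Y(r)\,\big|\,|Y|\big]=\kappa:=\tanh\Big(\lambda^{-1}\int_I|Y|\,d\nu\Big).$$

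*Proof.* Let $\Theta$ change the sign of $Y$ on $I$. This amounts to negating the whole path and then reflecting beyond both endpoints of $I$. So $\Theta$ preserves the law $P_0$ corresponding to $\nu=0$.

By the Cameron–Martin formula, the density of $Y$ with respect to $P_0$ is $\mathcal L=c\exp(\lambda^{-1}\int Y\,d\nu)$, where $c$ is a constant. Directly,
$$\operatorname{sgn}Y(r)\,(\mathcal L-\mathcal L\circ\Theta)=\kappa\,(\mathcal L+\mathcal L\circ\Theta).$$
Multiply by a bounded function of $|Y|$, integrate under $P_0$, and use the invariance under $\Theta$. ∎

*Step 1: ties.* We have
$$\max(M_1,M_2)=\sup\{\epsilon_+Y_+(x)+\epsilon_-Y_-(x):\ 0<x<1,\ \epsilon_\pm\in\{-1,1\}\},$$
and the supremum is attained. Indices with $\epsilon_+=\epsilon_-$ give $M_1$, and the others give $M_2$.

We use Lemma 2.6 of Kim and Pollard (1990). It states that a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely has at most one maximizer.

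For $\rho<1$ the lemma applies directly, whatever the drifts. For $\rho=1$ we have $Y_-=f_{\nu_-}>0$ on $(0,1)$. Every maximizer then has $\epsilon_-=1$, and the lemma applies to the remaining indices.

It follows that $\hat x$ is unique, $Y_\pm(\hat x)\ne0$ and $M_1\ne M_2$. Furthermore, $M_1>M_2$ exactly when $Y_+(\hat x)Y_-(\hat x)>0$.

*Step 2: the formula.* Let $r$ be the first rational in $I_+\cap I_-$ in a fixed enumeration. It is a function of $|Y_+|$ and $|Y_-|$, and $Y_\pm(\hat x)$ has the sign of $Y_\pm(r)$. Given $|Y_+|$ and $|Y_-|$, the two paths remain independent. Lemma A.1, applied to each possible value of $r$, gives (3).

*Step 3: strictness.* Choose $\epsilon\in(0,1/2)$ so that both $\nu_\pm$ charge $[\epsilon,1-\epsilon]$. A bridge has full support among continuous paths vanishing at 0 and 1. So for any $K$, with positive probability $\|Y_+-Kg_{1/2}\|<1$ and, if $\rho<1$, also $\|Y_--Kg_{1/2}\|<1$.

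For large $K$, on this event both paths are positive on $[\epsilon,1-\epsilon]$ and $\hat x$ lies in that interval. Hence, for every $c$,
$$E\big[\kappa_+\kappa_-I\{\max(M_1,M_2)>c\}\big]>0. \tag{4}$$
With (3), this proves $P(M_1>M_2)>1/2$.

*Step 4: power.* The distribution function $F_j$ of $M_j$ does not depend on $\rho$, so take $\rho=0$. It is positive on $(0,\infty)$ by full support. It is continuous because, by Step 1, two independent copies of $M_j$ never tie.

By (3) and (4), the measure $F_2\,dF_1-F_1\,dF_2$ is nonnegative and charges every interval $(c,\infty)$. Therefore
$$\log\frac{F_2(c)}{F_1(c)}=\int_c^\infty\frac{F_2\,dF_1-F_1\,dF_2}{F_1F_2}>0.\qquad∎$$

### A.3 Proof of Lemma 3.1

We drop the index $i$. All bounds are uniform in $i$, and $\|\cdot\|_p$ is the $L^p$ norm for an arbitrary even $p$. Put $\sigma(t)=\sigma+\delta I(t>t^*)$ and
$$\varepsilon_t=\sigma(t)e_t,\qquad y_t=\varepsilon_t^2-\sigma(t)^2,\qquad d_t=\Delta\{I(t>t^*)-(1-\tau_T)\}.$$
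Write $\langle x,z\rangle=T^{-1}\sum_{|t-u|\le h_T}x_tz_u$, so that $\hat v=\langle w,w\rangle$.

**Lemma A.2.** *For $x,z\in\{\varepsilon,y\}$, an integer interval $J$ and constants $c_t$,*
$$\Big\|\sum_{t\in J}c_tx_t\Big\|_p\le C|J|^{1/2}\max_t|c_t|,\qquad|E\langle x,z\rangle|\le C,\qquad\|\langle x,z\rangle-E\langle x,z\rangle\|_p\le C\sqrt{H/T}.$$

*Proof.* Consider a joint cumulant of variables $\varepsilon_t,y_t$, and let $q$ be the largest gap between its ordered time indices. It would vanish if the groups on either side of that gap were independent. By the covariance inequality for mixing sequences, it is therefore $O(\alpha(q)^{1/2})$. By (A1), cumulants of each order are thus absolutely summable over all indices but one. This gives the first two bounds.

For $k\ge2$, expand the $k$th cumulant of $T\langle x,z\rangle$ over indecomposable partitions of its $2k$ factors (Brillinger 1981, Theorem 2.3.2). The factors are centred, so a contributing partition has at most $k$ blocks. These blocks are connected by the constraints $|t-u|\le h_T$.

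Sum along a spanning tree of the blocks. The root contributes $O(T)$, and each other block contributes $O(H)$. The cumulant is therefore $O(TH^{k-1})=O((TH)^{k/2})$, which gives the third bound. ∎

Expanding the residuals, with bars denoting time averages, gives
$$w=d+y+r,\qquad r=(2\bar\varepsilon^2-\bar y)\mathbf 1-2\bar\varepsilon\,\varepsilon.$$
Both scalar coefficients in $r$ are $O(T^{-1/2})$ in $L^p$.

Take $x\in\{d,y,\varepsilon,\mathbf 1\}$ and $z\in\{\varepsilon,\mathbf 1\}$. By Lemma A.2 and $H^2=O(T)$, each $\langle x,z\rangle$ is $O(1)$ in $L^p$, except $\langle\mathbf 1,\mathbf 1\rangle\le H$. For $\langle d,\mathbf 1\rangle$ we use $\sum_td_t=0$, which leaves only edge terms of size $O(H^2/T)$. Hence
$$\hat v=\langle d,d\rangle+2\langle d,y\rangle+\langle y,y\rangle+O_{L^p}(T^{-1/2}).$$

Counting the indices near $1$, $t^*$ and $T$ gives $\langle d,d\rangle=\Delta^2\{H\tau_T(1-\tau_T)+O(H^2/T)\}$. Summability of the covariances and (A3) give
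$$E\langle y,y\rangle=s^2\{\tau\sigma^4+(1-\tau)(\sigma+\delta)^4\}+o(1).$$
Taking expectations proves the lemma. ∎

In particular, $v\asymp1+H\Delta^2$. With $L=2\langle d,y\rangle+\langle y,y\rangle-E\langle y,y\rangle$, the proof also shows that
$$\hat v-v=L+R,\qquad\|L\|_p\le C\sqrt{Hv/T},\qquad\|R\|_p\le CT^{-1/2}. \tag{5}$$

### A.4 Proof of Theorem 3.3

We use Kolmogorov's criterion. If a continuous process satisfies $Y(0)=0$ and $\|Y(x)-Y(x')\|_4\le K|x-x'|^{1/2}$, then $E\|Y\|^4\le CK^4$. Families with bounded $K$ are tight. We also use $\|\sum_i\zeta_i\|_4^2\le\sqrt3\sum_i\|\zeta_i\|_4^2$ for independent centred $\zeta_i$.

The decomposition of $w$ gives
$$-C_i=\sqrt T\Delta_ig_{\tau_T}+\xi_i+\chi_i,$$
where
$$\xi_i(k/T)=-\frac1{\sqrt T}\sum_{t\le k}(y_{i,t}-\bar y_i),\qquad\chi_i(k/T)=\frac{2\bar\varepsilon_i}{\sqrt T}\sum_{t\le k}(\varepsilon_{i,t}-\bar\varepsilon_i).$$
Lemma A.2 yields $\|\xi_i(x)-\xi_i(x')\|_p\le C|x-x'|^{1/2}$, $E\|\xi_i\|^4\le C$ and $E\|\chi_i\|\le CT^{-1/2}$. The terms $\chi_i$ thus contribute $O_P(\sqrt{N/T})=o_P(1)$ whenever they carry weights of order at most $N^{-1/2}$.

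By Cauchy–Schwarz, (A3) and (A4),
$$\eta_T:=\frac H{\sqrt{NT}}\sum_i|\Delta_i|\le\Big(\frac{NH}T\cdot\frac{H\sum_i\Delta_i^2}N\Big)^{1/2}\to0.$$

*Step 1: the pooled process.* We have $\sum_iv_i\asymp N$. By (5) and independence,
$$\sum_i\hat v_i\Big/\sum_iv_i=1+O_P\big(\sqrt{H/(NT)}\big).$$
Also $|a_U|\le C(T\sum_i\Delta_i^2)^{1/2}=o(\sqrt{NT/H})$. Hence, uniformly on $[0,1]$,
$$Z_U=a_Ug_{\tau_T}+\Big(\sum_iv_i\Big)^{-1/2}\sum_i\xi_i+o_P(1). \tag{6}$$

*Step 2: the panel-wise process.* Let $\theta_i=\hat v_i/v_i-1$. These variables are independent and centred, with $\|\theta_i\|_p\le C\sqrt{H/T}=O(T^{-1/4})$. A union bound with $p=8$ gives $\max_i|\theta_i|\to0$ in probability. So, with probability tending to one,
$$\hat v_i^{-1/2}=v_i^{-1/2}\{1-\theta_i/2+O(\theta_i^2)\}\quad\text{for all }i.$$

Consider first the errors that multiply the drift. The term linear in $\theta_i$ is centred, with variance $O(H\sum_i\Delta_i^2/N)=o(1)$. The quadratic term is $O_P(\eta_T)$.

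Among the errors that multiply $\xi_i$, those from $\theta_i^2$ sum to $O_P(\sqrt NH/T)$, and those from $R_i$ sum to $O_P(\sqrt{N/T})$. Both vanish by (A3). There remains
$$D(x)=N^{-1/2}\sum_iv_i^{-3/2}L_i\,\xi_i(x).$$

Summability of the third cumulants gives $\operatorname{Cov}(\langle y_i,y_i\rangle,\xi_i(x))=O(T^{-1/2})$. Cauchy–Schwarz gives $\operatorname{Cov}(\langle d_i,y_i\rangle,\xi_i(x))=O(H|\Delta_i|/\sqrt T)$. Thus $\|ED\|=O(\sqrt{N/T}+\eta_T)$.

By (5), Hölder's inequality and independence, $D-ED$ satisfies Kolmogorov's criterion with $K=O(\sqrt{H/T})$. Therefore $\|D\|=o_P(1)$, and uniformly on $[0,1]$,
$$Z_V=a_Vg_{\tau_T}+\sum_i(Nv_i)^{-1/2}\xi_i+o_P(1). \tag{7}$$

*Step 3: the limit.* The sums in (6) and (7) have independent centred terms with weights $O(N^{-1/2})$. They are tight by Kolmogorov's criterion, and their finite-dimensional distributions satisfy Lyapunov's condition.

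By (A4), $H\Delta_i^2\to0$ uniformly outside some set of $o(N)$ panels. Outside that set,
$$v_i=\omega_i^2+o(1),\qquad\operatorname{Cov}(\xi_i(x),\xi_i(x'))=\omega_i^2g_{x'}(x)+o(1).$$
The exceptional panels contribute $o(1)$ to the covariances of the sums, and $\sum_iv_i\sim\sum_i\omega_i^2$. So each sum has limiting covariance $g_{x'}(x)$. By (A2), the cross-covariance tends to $\rho g_{x'}(x)$. ∎

### A.5 Proof of Theorem 3.4

If exactly one of $a,b$ is infinite, the corresponding statistic diverges in probability. The other converges to a variable whose distribution function is continuous and positive on $(0,\infty)$. The claims follow.

If both are finite, Theorem 3.3 gives $(T_U,T_V)\xrightarrow d(M_1,M_2)$ in model (2). When $|a|\ne|b|$, apply Theorem 3.2, after exchanging the processes or changing both signs if needed. When $|a|=|b|$ and $\rho<1$, the pair $(M_1,M_2)$ is exchangeable and has no ties. The limiting powers then agree, and $P(T_U>T_V)\to1/2$. ∎

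### A.6 Proof of Theorem 3.5

Apply Gram–Schmidt to $B(\tau)$ and two other values of a bridge $B$. This gives a continuous linear map $A:C[0,1]\to\mathbb R^3$ such that $AB$ is standard normal and $Ag_\tau$ is a positive multiple of $e=(0,0,1)$.

It suffices to find a norm $F_0$ on $\mathbb R^3$ for which the strict inequality holds with $AZ_1$ and $AZ_2$. By dominated convergence, it then persists for $F(f)=F_0(Af)+\epsilon\|f\|$ with $\epsilon>0$ small.

For $\eta>0$, let
$$\ell_1=(0,1,2\eta),\qquad\ell_2=(10,1,10\eta),\qquad\ell_3=(100,0,0),\qquad\ell_{j+3}=-\ell_j.$$
The first three vectors are linearly independent, so $F_0(z)=\max_{j\le6}\ell_j\cdot z$ is a norm. Let $K_j$ be the cone on which $\ell_j$ attains the maximum. On $K_j$, put $n(z)=n_j:=\ell_j\cdot e/|\ell_j|$.

For a standard normal vector $G$, the divergence theorem gives
$$Q:=E[n(G)\,G\cdot e]=\sum_{j<k}A_{jk}\,(n_j-n_k)\frac{(\ell_j-\ell_k)\cdot e}{|\ell_j-\ell_k|}.$$
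Here $A_{jk}$ is $(2\pi)^{-3/2}$ times the opening angle of the wall $K_j\cap K_k$.

At $\eta=0$, the six vectors are the consecutive vertices of a convex hexagon. So as $\eta\to0$, the angle tends to $\pi$ for neighbouring vertices and to 0 otherwise. Opposite edges contribute equally, and therefore
$$\frac{\sqrt{2\pi}\,Q}{\eta^2}\to-\frac8{10}\Big(2-\frac{10}{\sqrt{101}}\Big)+\frac{100}{\sqrt{101\cdot8101}}+\frac4{\sqrt{10001}}<-0.65.$$
Fix $\eta$ with $Q<0$.

The function $s\mapsto En(G+se)$ vanishes at 0 and has derivative $Q$ there. Fix $s>0$ at which it is negative. Then fix $d>0$ so small that $E\Phi(d\,n(G+se))<1/2$, where $\Phi$ is the normal distribution function.

With $G'$ an independent copy of $G$, put
$$z_{1,2}=\sqrt{1-\gamma^2}\,(G+se)\pm\gamma(G'+de).$$
For small $\gamma>0$, this pair has the law of $(AZ_1,AZ_2)$ with $\rho=1-2\gamma^2$ and some $a>b>0$.

As $\gamma\to0$, almost surely both vectors eventually lie in the cone $K_j$ that contains $G+se$. Then $F_0(z_1)-F_0(z_2)=2\gamma\,\ell_j\cdot(G'+de)$. Consequently,
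$$P\{F_0(z_1)\ge F_0(z_2)\}\to E\Phi(d\,n(G+se))<1/2.\qquad∎$$

### A.7 Proof of Theorem 3.6

Put $M=\|B\|$, $m_p=EM^p$ and $S=\int_0^1B^2$. By the Cameron–Martin formula,
$$E\|B+ag_\tau\|^p=E\big[M^p\exp\{aB(\tau)-a^2g_\tau(\tau)/2\}\big].$$
Hence $\phi_\tau(a)=\log\{1+\operatorname{SNR}(\|B+ag_\tau\|)^{-2}\}$ is smooth and even in $a$, with
$$\phi_\tau''(0)=\frac{\operatorname{Cov}(M^2,B(\tau)^2)}{m_2}-\frac{2\operatorname{Cov}(M,B(\tau)^2)}{m_1}.$$
This expression is continuous in $\tau$. It therefore suffices to show that its integral over $\tau$ is positive.

Let $p_t$ be the transition density of Brownian motion killed on leaving $(-m,m)$. Its Green function is
$$\Gamma(x)=\int_0^\infty e^{-t/2}p_t(0,x)\,dt=\frac{\sinh(m-|x|)}{\cosh m}.$$
Let $G$ be a standard normal variable independent of $B$, so that $G^2$ has density $e^{-t/2}/\sqrt{2\pi t}$. Brownian scaling gives
$$P(|G|M\le m)=\Gamma(0)=\tanh m,$$
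a known identity (see Biane et al. 2001). Adding the Markov property gives
$$E\big[G^4S\,I\{|G|M\le m\}\big]=\int_{-m}^mx^2\Gamma(x)^2dx=\frac{\tanh m}2-\Big(\frac m2+\frac{m^3}3\Big)\operatorname{sech}^2m.$$

Integrate $m^p$ against both distribution functions, using integration by parts in the second. This yields
$$E|G|^{p+4}E[M^pS]=\frac{p+1}2E|G|^p\,m_p+\frac p3E|G|^{p+2}\,m_{p+2}.$$
Since $E|G|^{p+2}=(p+1)E|G|^p$ and $ES=1/6$, we obtain
$$\frac{\operatorname{Cov}(M^p,S)}{m_p}=\frac p{3(p+3)}\Big(\frac{m_{p+2}}{m_p}-\frac12\Big).$$

Kolmogorov's series $P(M>m)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2m^2}$ gives $m_4/m_2=7\pi^2/60$ and $m_3/m_1=9\zeta(3)/(16\log2)$. Therefore
$$\int_0^1\phi_\tau''(0)\,d\tau=\frac2{15}\Big(\frac{7\pi^2}{60}-\frac12\Big)-\frac16\Big(\frac{9\zeta(3)}{16\log2}-\frac12\Big)>0.0868-0.0793>0.\qquad∎$$
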